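# The Exact Confidence Threshold of Gap-Based Exploration for Real-Valued Combinatorial Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CombGapE algorithm of Nakamura and Sugiyama (2023) searches for the best of $K$ real-valued actions by pulling $d$ arms, where $K$ is polynomial in $d$. Its sample complexity guarantee is proportional to a confidence threshold, which they take to be logarithmic in $K$. We show that the algorithm is incorrect with this choice, and we determine the smallest correct threshold. When $\log(1/\delta)=o(d)$, it is $(1.178\ldots+o(1))d$. The constant equals $4(1-\alpha^2)$, where $\alpha$ is Shepp's constant from optimal stopping. For the lower bound, we construct $O(d)$ actions that make CombGapE execute a nearly optimal stopping rule on all but two arms and then return a wrong action with probability close to one. The matching upper bound holds for every arm selection strategy and improves the known thresholds of order $d\log\log t$. At a fixed confidence level, the best correct tuning of CombGapE exceeds the instance-dependent lower bound by a worst-case factor of order $d^{3/2}$.

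## 1 Introduction

In the real-valued combinatorial pure exploration of the multi-armed bandit (R-CPE-MAB), a player knows a finite set $\mathcal A\subset\mathbb R^d$, such as a list of knapsack packings or transport plans. She wants the action $\pi\in\mathcal A$ that maximizes $\mu^\top\pi$. The vector $\mu$ is unknown, and each round provides one noisy observation of a coordinate of her choice.

Nakamura and Sugiyama (2023), henceforth NS, proposed the CombGapE algorithm for this problem. It estimates the gap between two actions from the sample means and attaches a radius of $\sqrt{c(t)}$ standard errors to the estimate. We call $c(t)$ the *threshold*. NS choose $c(t)=\frac12\log(2K^2t^2/\delta)$ and state that the error probability is then at most $\delta$.

Their argument treats the numbers of pulls as fixed, but CombGapE chooses them from the data. Each sample mean can therefore be biased by a constant fraction of its standard error. In a gap involving $d$ arms, these biases can add up to order $\sqrt d$ standard errors. One might hope that this happens only under a strategy designed to cause it.

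In this paper, we show that CombGapE attains the worst bias that any strategy can produce, including the leading constant.

Section 2 fixes the notation. Section 3 gives a short counterexample and a valid confidence bound. Section 4 shows that this bound is the best possible for CombGapE and derives the consequences for the sample complexity. All proofs are in the appendices.

**Related Works and the Location of this Work**

| | Threshold | Status |
|---|---|---|
| NS | $\frac12\log(2K^2t^2/\delta)$ | CombGapE is not $\delta$-correct |
| Kaufmann and Koolen (2021); Jourdan et al. (2021) | $O(d\log\log t+\log(K/\delta))$ | valid for every strategy |
| This work | $(1.178\ldots+o(1))d$ | valid for every strategy, necessary for CombGapE |

*Table 1: Thresholds for gaps estimated by sample means. The last row assumes $\log(K/\delta)+\log\log t=o(d)$. Necessity is proved for $t\ge d^{10}$.*

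**Confidence Bounds under Adaptive Sampling.** The closest earlier work is Kaufmann and Koolen (2021). They multiply one mixture martingale per arm to obtain a confidence region for $\mu$, and project it onto linear functions. Jourdan et al. (2021) apply these bounds to combinatorial problems. We borrow the product construction, but use a different mixture that is tailored to a single linear function.

**Bias of Adaptively Collected Data.** Shin et al. (2019) explain how sampling and stopping affect the sign of the bias of a sample mean. Khamaru et al. (2021) and Lattimore (2023) prove dimension-dependent lower bounds in adaptive linear regression, using specially designed sequences of general covariates. Here only coordinates can be observed, and the strategy is a given algorithm. We may choose only the instance.

**Optimal Stopping of an Average.** Chow and Robbins (1965) asked when to stop a random walk so as to maximize its expected average. Shepp (1969) solved the Brownian version. We use his harmonic function in the upper bound and his stopping boundary in the lower bound.

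**Contribution of this Work**

Our main result is the lower bound in Theorem 4.2, which rests on a way of programming CombGapE through its action set. Theorem 3.2 matches it. Theorems 4.3 and 4.4 give the worst-case sample complexity of the corrected algorithm. In particular, the accuracy guarantee of NS (their Theorem 4.1) is false, and enlarging its constants does not repair it.

## 2 Problem Formulation

Arm $s\in[d]$ yields i.i.d. $R$-sub-Gaussian rewards $X_{s,1},X_{s,2},\ldots$ with mean $\mu_s$, independently of the other arms. Let $\bar X_{s,n}$ be the average of the first $n$ rewards. Let $T_s(t)$ be the number of pulls of arm $s$ before round $t$, and put $\hat\mu_s(t)=\bar X_{s,T_s(t)}$.

The action set is $\mathcal A=\{\pi^1,\ldots,\pi^K\}$, and the best action $\pi^*$ is unique. A *threshold* is a nondecreasing function $c:\mathbb N\to[1,\infty)$. Define
$$
\Delta_{kl}=\mu^\top(\pi^k-\pi^l),\qquad \hat\Delta_{kl}(t)=\hat\mu(t)^\top(\pi^k-\pi^l),
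$$
$$
v_{kl}(t)=\sum_{s=1}^d\frac{(\pi^k_s-\pi^l_s)^2}{T_s(t)},\qquad \beta_{kl}(t)=R\sqrt{c(t)v_{kl}(t)}.
$$

The algorithm CombGapE$(c)$ pulls each arm once. In every later round it performs the following steps, breaking ties arbitrarily.

1. Choose a *leader* $i$ that maximizes $\hat\mu(t)^\top\pi^i$.
2. Give each action $j$ the *score* $\hat\Delta_{ji}(t)+\beta_{ji}(t)$. If no score is positive, return $\pi^i$. Otherwise choose a *challenger* $j$ of largest score.
3. Pull an arm of largest *priority* $|\pi^i_s-\pi^j_s|/\sqrt{T_s(t)(T_s(t)+1)}$.

With $c(t)=\frac12\log(2K^2t^2/\delta)$, this is the algorithm of NS. We write $\tau$ for the total number of pulls. An algorithm is *$\delta$-correct* on an instance if it stops and returns $\pi^*$ with probability at least $1-\delta$.

We measure the difficulty of an instance by
$$
\rho=\inf\Big\{\sum_s n_s:\ n\in(0,\infty)^d,\ \ \sum_s\frac{(\pi^*_s-\pi^k_s)^2}{n_s}\le\Delta_{*k}^2\ \text{ for all }k\Big\}.
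$$
For unit-variance Gaussian rewards, an algorithm that is $\delta$-correct for every $\mu$ needs $\Omega(\rho\log(1/\delta))$ pulls in expectation when $\delta\le1/10$ (Chen et al., 2017; Fiez et al., 2019). All our lower bounds take $R=1$.

## 3 The Confidence Bound

In this section, we first exhibit a simple instance on which logarithmic thresholds fail. We then give a threshold that is valid however the arms are chosen.

### 3.1 Limitation of the Existing Confidence Bound

Let $a=\lceil4\log d\rceil$ and $\mathcal A=\{\mathbf 1,-ae_1,\ldots,-ae_d\}$, where $\mathbf 1$ is the all-ones vector. The action $-ae_s$ looks promising when $\hat\mu_s$ is low, and comparing it with $\mathbf 1$ leads to a pull of arm $s$. Thus CombGapE resamples the unlucky arms and leaves the lucky ones alone. This inflates the estimated value of $\mathbf 1$ by $\Omega(d)$, while its standard error is $O(\sqrt d)$.

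**Proposition 3.1.** *Take this action set, $\mu=-e_1/d$, and unit-variance Gaussian rewards. Suppose that $\log d\le c(t)\le d/2500$ for $t\le d^2$. Then CombGapE$(c)$ returns $\mathbf 1$, the unique worst action, with probability tending to one as $d\to\infty$.*

The proof is in Appendix A. For fixed $\delta$, the hypothesis covers the threshold of NS and every larger constant multiple of it.

### 3.2 A Confidence Bound for Every Arm Selection Strategy

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and set
$$
\kappa=\max_{z>0}\frac{z\varphi(z)}{\Phi(z)}=0.2945\ldots \tag{1}
$$
The maximizer is Shepp's constant $\alpha=0.8399\ldots$, and the first-order condition gives $\kappa=1-\alpha^2$.

**Theorem 3.2.** *Suppose that any two actions differ in at most $w$ coordinates. Fix $\nu\in(0,1]$ and define*
$$
L_t=\log\frac{K^2}{\delta}+2\log\Big(2+\frac{\log t}{\nu}\Big),\qquad
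c^*(t)=(1+\nu^2)\big(4\kappa w+4\sqrt{wL_t}+2L_t\big).
$$
*Under any arm selection strategy, with probability at least $1-\delta$,*
$$
|\hat\Delta_{kl}(t)-\Delta_{kl}|\le R\sqrt{c^*(t)v_{kl}(t)}
$$
*for all $k,l$ and all rounds $t$ before which every arm has been pulled.*

The proof is in Appendix B. With $w=d$ and $\nu=d^{-1/2}$, we have $c^*(t)=(4\kappa+o(1))d$ whenever $\log(K/\delta)+\log\log t=o(d)$.

## 4 Lower Bounds for the CombGapE Algorithm

In this section, we show that CombGapE needs the full constant $4\kappa$. We then turn to its sample complexity.

### 4.1 Programming the CombGapE Algorithm

We begin with a stopping rule that nearly maximizes the bias of one arm relative to its standard error.

**Lemma 4.1.** *For every $\varepsilon\in(0,1)$, there are $\lambda>0$ and an integer $J\ge2$ with the following property. Let $\bar X_n$ be the running average of i.i.d. standard normal variables, and put*
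$$
b_n=\frac\lambda n+\frac\alpha{\sqrt n},\qquad \sigma=\min\big\{J,\ \inf\{n:\bar X_n\ge b_n\}\big\}.
$$
*Then $\mathbb E\bar X_\sigma\ge\sqrt{(4\kappa-\varepsilon/2)\,\mathbb E[1/\sigma]}$.*

The proof is in Appendix C. Since $b_n$ decreases, this rule can be applied to every arm by running through instructions of the form

> $(s,n)$: pull arm $s$ if $T_s\le n$ and $\hat\mu_s<b_n$.

We encode each instruction by two actions and reserve one arm as a *clock*. Up to small terms, the scores of these actions are tangent lines to a parabola, evaluated at the upper confidence bound of the clock. As the clock is pulled, that bound decreases, so the challenger moves through the instructions in order.

The comparison between the two actions of an instruction tests whether $\hat\mu_s<b_n$. The priority rule tests whether $T_s\le n$. Once all instructions have been executed, the accumulated bias makes the algorithm discard the best action.

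**Theorem 4.2.** *Fix $\varepsilon\in(0,1)$, let $J$ be given by Lemma 4.1, and let $d$ be sufficiently large in terms of $\varepsilon$. For every threshold with*
$$
c(d^{10})\le(4\kappa-\varepsilon)d,
$$
*there is an instance with $K=2(J-1)(d-2)+4$ actions on which CombGapE$(c)$ returns a suboptimal action with probability at least $1-\varepsilon$. The rewards are Gaussian with variances at most one. If $c(1)\ge\log d$, all variances equal one.*

The proof is in Appendix D. Because $K$ depends only on $d$ and $\varepsilon$, the threshold is allowed to depend on $d$, $K$ and $\delta$.

### 4.2 Accuracy and the Sample Complexity

The threshold of Theorem 3.2 restores correctness. It also gives a guarantee in terms of $\rho$ with no problem-dependent factor.

**Theorem 4.3.** *On every instance, with probability at least $1-\delta$, CombGapE$(c^*)$ stops, returns $\pi^*$, and satisfies*
$$
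\tau\le d+13R^2\,c^*(\tau)\sqrt d\,\rho .
$$

The proof is in Appendix E. Theorems 4.2 and 4.3 together determine the optimal threshold. Let $\delta\le1/2$, $t\ge d^{10}$ and $\log(1/\delta)+\log\log t=o(d)$. Among the thresholds that make CombGapE $\delta$-correct on all instances with at most $d^2$ actions,
$$
\inf_c\,c(t)=\big(4(1-\alpha^2)+o(1)\big)d=(1.178\ldots+o(1))d .
$$

For fixed $\delta$, polynomial $K$ and $R=1$, Theorem 4.3 gives $\tau=O(d+d^{3/2}\rho)$, apart from an iterated logarithm. No correct threshold improves this order.

**Theorem 4.4.** *Let $\delta\le1/10$ and let $d$ be sufficiently large. Suppose that CombGapE$(c)$ is $\delta$-correct on all instances with at most $d^2$ actions. Then there is a unit-variance Gaussian instance with $d$ actions on which $\tau\ge d^{3/2}\rho/48$ with probability at least $3/4$.*

The proof is in Appendix F.

### 4.3 Comparison with Existing Works

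For Gaussian arms, Theorem 3.2 yields a threshold for the generalized likelihood ratio stopping rule, whose statistic is $\hat\Delta_{kl}^2/(2R^2v_{kl})$. In our normalization, the Gaussian threshold of Jourdan et al. (2021) contains the term $4w\log(4+\log(t/w))$. Theorem 3.2 has leading term $1.178\ldots w$ in its place. The coefficient $2$ of $\log(1/\delta)$, approached as $\nu\to0$, is forced by the Gaussian tail even for a fixed design.

Our lower bounds concern CombGapE. They do not show that the R-CPE-MAB itself is harder than was thought. The RAGE algorithm (Fiez et al., 2019) fixes the design of each phase in advance and uses fresh samples, so it avoids the bias studied here. Its guarantee is within logarithmic factors of $\rho$ on the instance of Theorem 4.4.

## 5 Conclusion

We determined the leading term of the smallest threshold that makes CombGapE correct. A linear number of actions already makes its sample means as biased as those of any adaptive strategy.

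The lower bounds are asymptotic in $d$, so they do not conflict with the experiments of NS, where $d\le81$. We have not determined the exact threshold when $\log(1/\delta)$ is proportional to $d$, or when $K$ is much smaller than $d$.

## Appendix A: Proof of Proposition 3.1

We show that, under $\mu=0$, the algorithm returns $\mathbf 1$ within $ad$ pulls with probability $1-o(1)$. This suffices by Pinsker's inequality, because the laws of the first $ad$ pulls under $0$ and $-e_1/d$ have Kullback–Leibler divergence at most $a/(2d)$.

Write $\pi^0=\mathbf 1$ and $\pi^s=-ae_s$. Define
$$
B=\{s:X_{s,1}\le-3/2\},\qquad W_s=\sup_{n\ge2}\frac1n\Big(-\sum_{i=2}^nX_{s,i}\Big)_+,\qquad G_s=\frac{|X_{s,1}|}2-W_s .
$$
For $s\in B$ and $n\ge2$, we have $\bar X_{s,n}-X_{s,1}\ge G_s$.

Ville's inequality, applied to $\exp(-2y\sum_{i=2}^nX_{s,i}-2y^2(n-1))$, gives $\Pr(W_s>y)\le e^{-2y^2}$. Hence $\mathbb EW_s\le\sqrt{\pi/8}<3/4$ and $\mathbb EW_s^2\le1/2$.

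Put $r=\sqrt d(\log d)^{1/4}$. The following statements hold together with probability $1-o(1)$.

1. All $|\bar X_{s,n}|$ are at most $a$, and $\bar X_{s,n}>-3/2$ whenever $n\ge a$. This follows from a union bound.
2. The first rewards are distinct, $|B|\le d/2$, and $|\sum_sX_{s,1}|\le r$.
3. When $B$ is listed in increasing order of first reward, every partial sum of the $G_s$ is at least $-r$. Given the first rewards, these terms are independent with positive means and variances at most $1/2$, so Kolmogorov's inequality applies.
4. $\sum_{s\in B}G_s\ge0.022d$. This is the law of large numbers, since $\varphi(3/2)/2-\Phi(-3/2)\sqrt{\pi/8}>0.0228$.

Call an arm *fresh* if it has been pulled exactly once. We claim that, while $B$ contains a fresh arm, the algorithm either returns $\pi^0$ or pulls an arm whose sample mean is at most that of every fresh arm.

Assume the claim for all earlier rounds. The non-fresh arms then form an initial segment of $B$. Therefore $Z=\sum_u\hat\mu_u\ge-2r$, and
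$$
\hat\Delta_{0s}=Z+a\hat\mu_s\ge Z-a^2,\qquad v_{0s}=\sum_u\frac1{T_u}+\frac{(a+1)^2-1}{T_s}\ge\frac d2 .
$$

If the leader is $\pi^s$ with $s\ge1$, then $\hat\mu_s$ is the smallest sample mean. The score of $\pi^0$ is at least $\sqrt{c(t)d/2}-2r-a^2$. For large $d$ this exceeds $a\sqrt{2c(t)}$, which bounds every other score. So the algorithm continues with challenger $\pi^0$.

If the leader is $\pi^0$ and the algorithm continues, the challenger $\pi^s$ maximizes $-a\hat\mu_s+\sqrt{c(t)v_{0s}}$. Fresh arms have the largest value of $v_{0s}$, so $\hat\mu_s$ is at most every fresh sample mean.

In both cases the pair is $\{\pi^0,\pi^s\}$ with $\hat\mu_s\le-3/2$, which implies $T_s<a$. Arm $s$ has priority above $1$, and every other arm has priority at most $1/\sqrt2$. This proves the claim and shows that no arm is pulled more than $a$ times.

Thus, unless $\pi^0$ has already been returned, $B$ has no fresh arm after at most $ad$ pulls. At that point, for all $s$,
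$$
\hat\Delta_{0s}\ge0.022d-r-a^2>\sqrt{\frac d{2500}\big(d+(a+1)^2\big)}\ge\beta_{0s}.
$$
The algorithm therefore returns $\pi^0$. ∎

## Appendix B: Proof of Theorem 3.2

By rescaling, assume $R=1$. Fix $x=\pi^k-\pi^l\ne0$ and write $v(t)=v_{kl}(t)$.

**Lemma B.1.** *For $\gamma,L>0$, let $z(L)=\kappa w+\sqrt{wL}+L/2$. With probability at least $1-e^{-L}$, in all rounds considered in the theorem,*
$$
x^\top(\hat\mu(t)-\mu)\le\gamma v(t)+z(L)/\gamma .
$$

*Proof.* For an arm $s$ with $x_s\neq0$, put
$$
\lambda=\gamma|x_s|,\qquad S_n=\operatorname{sign}(x_s)\sum_{i\le n}(X_{s,i}-\mu_s),\qquad g_{s,n}=\frac{\lambda(S_n-\lambda)}n .
$$
For each $\theta$, the process $Z_n(\theta)=e^{\theta S_n-n\theta^2/2}$ is a supermartingale. Hence, for $\eta\in(0,2)$, so is
$$
M_{s,n}=1+\eta\kappa\int_0^\infty e^{-y}Z_n(y/\lambda)\,dy+\int_0^\infty\eta(e^{\eta y}-1)e^{-2y}Z_n(2y/\lambda)\,dy .
$$
Its initial value is $1+\eta\kappa+\eta^2/(2(2-\eta))$.

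We claim that $M_{s,n}\ge e^{\eta g_{s,n}}$ for $n\ge1$. This is clear if $g=g_{s,n}\le0$, so let $g>0$.

With $u=(S_n-\lambda)/\sqrt n$, the first integral equals $\lambda\Phi(u)/(\sqrt n\,\varphi(u))$. By (1), it is at least $\lambda u/(\kappa\sqrt n)=g/\kappa$.

For $0\le y\le g$, we have $S_n\ge\lambda+yn/\lambda$, and hence $Z_n(2y/\lambda)\ge e^{2y}$. The second integral is therefore at least
$$
\int_0^g\eta(e^{\eta y}-1)\,dy=e^{\eta g}-1-\eta g .
$$
Adding the terms proves the claim.

Each round changes at most one factor of $\prod_{s:x_s\ne0}M_{s,T_s(t)}$, so this product is a nonnegative supermartingale under any strategy. By Ville's inequality, with probability at least $1-e^{-L}$, for all $t$,
$$
\gamma x^\top(\hat\mu(t)-\mu)-\gamma^2v(t)=\sum_{s:x_s\neq0}g_{s,T_s(t)}\le\kappa w+\frac{w\eta}{2(2-\eta)}+\frac L\eta .
$$
The right-hand side equals $z(L)$ when $\eta/(2-\eta)=\sqrt{L/w}$. ∎

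We now use the standard stitching argument (see Howard et al., 2021). For $q=0,1,\ldots$, apply the lemma with
$$
L^{(q)}=\log\frac{K^2(q+1)(q+2)}\delta,\qquad \gamma_q=\sqrt{\frac{z(L^{(q)})\,e^{q\nu}}{\|x\|_2^2}} .
$$
The failure probabilities, summed over $q$ and over ordered pairs of actions, total at most $\delta$.

In round $t$, let $y=\log(\|x\|_2^2/v(t))\in[0,\log t]$ and $q=\lfloor y/\nu\rfloor$. Then $L^{(q)}\le L_t$, and
$$
x^\top(\hat\mu(t)-\mu)\le2\cosh\Big(\frac{y-q\nu}2\Big)\sqrt{z(L^{(q)})v(t)}\le\sqrt{4(1+\nu^2)z(L_t)v(t)} .
$$
The last expression is $\sqrt{c^*(t)v(t)}$. ∎

## Appendix C: Proof of Lemma 4.1

Let $B$ be a standard Brownian motion, and let $H=\inf\{u:B_u\ge1+\alpha\sqrt u\}$. This time is almost surely finite, both without drift and under any drift $\theta>0$. A change of measure therefore gives $\mathbb Ee^{\theta B_H-\theta^2H/2}=1$. Multiplying by $e^{-\theta}$ and integrating over $\theta>0$, we obtain
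$$
\frac{\Phi(\alpha)}{\varphi(\alpha)}\,\mathbb E\big[H^{-1/2}\big]=1,\qquad\text{that is,}\qquad\mathbb E\big[\alpha/\sqrt H\big]=\kappa .
$$

Realize the random walk as $n\bar X_n=\lambda B_{n/\lambda^2}$, and let $\sigma_\lambda=\inf\{n:\bar X_n\ge b_n\}$. This is finite by the law of the iterated logarithm. Almost surely, $B$ lies strictly above the boundary on open intervals arbitrarily close to $H$. Hence $\sigma_\lambda/\lambda^2\to H$ as $\lambda\to\infty$.

We have $\lambda\bar X_{\sigma_\lambda}-\lambda^2/\sigma_\lambda\ge\alpha\lambda/\sqrt{\sigma_\lambda}$. By Fatou's lemma, we can fix $\lambda$ so that the left-hand side has expectation greater than $\kappa-\varepsilon/8$.

Since $\sup_n|\bar X_n|$ is integrable, dominated convergence gives the same bound for $\sigma=\min\{J,\sigma_\lambda\}$ when $J$ is large. Thus
$$
\mathbb E\bar X_\sigma\ge\frac{\kappa-\varepsilon/8}\lambda+\lambda\,\mathbb E[1/\sigma]\ge\sqrt{(4\kappa-\varepsilon/2)\,\mathbb E[1/\sigma]} .\qquad∎
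$$

## Appendix D: Proof of Theorem 4.2

Asymptotic notation refers to $d\to\infty$ with $\varepsilon$ fixed, and is uniform in the threshold. We have $1\le c(t)\le2d$ for $t\le d^{10}$. Put $\xi=1/(1000J)$.

### D.1 The time scale

Let $U(\ell)=\min\{t:c(t)\le\ell^2t\}$. This function is nonincreasing, and on $[d^{-4},d^{-3}]$ it takes values in $[d^6,2d^9]$.

Consider a geometric sequence across this interval with ratio $q=(1+5\xi)/(1-5\xi)$. It has $\lfloor\log d/\log q\rfloor$ steps, over which $U$ changes by a total factor of at most $2d^3$. For large $d$, some step changes $U$ by a factor of at most $q^4\le1+50\xi$.

Hence there is $\ell\in[d^{-4},d^{-3}]$ such that $N=U((1+5\xi)\ell)$ and $N'=U((1-5\xi)\ell)$ satisfy
$$
d^6\le N\le N'\le2d^9,\qquad N'\le\Big(1+\frac1{20J}\Big)N .
$$
Set $a=1/(\ell N)$. Since $\ell^2N\ge1/2$, we have $d^{-6}/2\le a\le2d^{-3}$.

### D.2 The instance

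Let $m=d-2$ and $\zeta=d^{-20}$. There are three kinds of arms:

- $m$ *main* arms, with distribution $\mathcal N(0,1)$;
- the *clock*, with distribution $\mathcal N(0,\min\{1,c(1)/\log d\})$;
- the *offset* arm, with distribution $\mathcal N(1/\zeta,1)$.

For $x\in\mathbb R^m$, let $[x;g;o]$ denote the action $(x,\ g/\ell,\ \zeta o)$. Its true value is $o$.

Let $Q=m(J-1)$, and number the instructions $(s,n)\in[m]\times[J-1]$ lexicographically by $r=1,\ldots,Q$. Put $\omega=\xi/(Q+1)=\Theta(1/d)$ and $g_r=1+\xi-r\omega$ for $0\le r\le Q+1$. The actions are
$$
\begin{aligned}
\pi^*&=[0;\ 0;\ 0],\qquad \pi^\circ=[\zeta\mathbf 1;\ 0;\ -\zeta],\\
I_r&=\big[0;\ g_r;\ -\tfrac12(1+g_r^2)\big] &&(0\le r\le Q+1),\\
A_r&=\big[-(n+1)a\,e_s;\ g_r;\ -\tfrac12(1+g_r^2)+(n+1)a\,b_n\big] &&(1\le r\le Q),
\end{aligned}
$$
where $(s,n)$ is instruction $r$. We call $\pi^*$ and $\pi^\circ$ *base actions*, and the others *probes*. There are $2Q+4$ actions, and $\pi^*$ is the unique best one.

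### D.3 The good event

Let $\sigma_s$ be the stopping time of Lemma 4.1 for main arm $s$. Each of the following has probability $1-o(1)$.

- **(E1)** The first $d^{10}$ rewards of every arm lie within $\log d$ of its mean.
- **(E2)** $|\bar X_{s,k}-b_n|\ge d^{-2}$ for all main arms $s$ and all $k,n\le J$.
- **(E3)** For every $u\le d^{10}$, the average of the first $u$ clock rewards has absolute value at most $\xi\sqrt{c(1)/u}$.
- **(E4)** $\sum_{s\le m}\bar X_{s,\sigma_s}-2>\sqrt{(4\kappa-\varepsilon)d\,\big(1+\sum_{s\le m}1/\sigma_s\big)}$.

Indeed, (E1) and (E2) follow from union bounds. The Gaussian maximal inequality on dyadic blocks bounds the failure probability of (E3) by $O(d^{-\xi^2/4}\log d)$. Statement (E4) follows from Lemma 4.1 and the law of large numbers.

We assume (E1)–(E4) from now on. The rest of the proof is deterministic.

### D.4 Scores and priorities

Consider a round $t\le N'$. Let $u$ and $\theta$ be the pull count and sample mean of the clock, and put
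$$
\beta_0=\frac{\sqrt{c(t)/u}}\ell,\qquad h=\beta_0+\frac\theta\ell .
$$
By (E3), $|\theta|/\ell\le\xi\beta_0$.

*The leader.* If $u\ge N/(2J)$, then $c(1)\le c(N)\le(1+5\xi)^2\ell^2N$ gives
$$
|\theta|/\ell\le\xi(1+5\xi)\sqrt{2J}\le1/2 .
$$
Every probe then has estimated value below $-1/3$, so the leader is a base action.

*The scores.* Suppose that the leader is a base action. By (E1) and the triangle inequality, the noise of the offset arm and the coefficients of order $\zeta$ affect each score by $O(d^{-18})$. Base actions therefore have score $O(d^{-18})$, and
$$
\operatorname{score}(I_r)=g_rh-\frac{1+g_r^2}2+O(d^{-18})=\frac{h^2-1-(h-g_r)^2}2+O(d^{-18}). \tag{2}
$$
In particular, $I_{Q+1}$ has score $h-1+O(d^{-18})$.

The coefficient of $A_r$ on arm $s$ increases its radius by at most
$$
\tfrac12\sqrt{c(t)}\,(n+1)^2a^2\ell\sqrt u=O\big(a\sqrt{d/N}\big)=O(ad^{-5/2}).
$$
Hence
$$
\operatorname{score}(A_r)-\operatorname{score}(I_r)=(n+1)a\big(b_n-\hat\mu_s+O(d^{-5/2})\big). \tag{3}
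$$
By (E1), this difference is $O(d^{-3}\log d)=o(\omega^2)$. By (E2), it has the sign of $b_n-\hat\mu_s$ as long as $T_s\le J$.

It follows from (2) and (3) that the best probe is $I_0$ when $h\ge g_0$. When $|h-g_r|\le\omega/4$ for some $1\le r\le Q$, the best probe is $I_r$ or $A_r$.

*The priorities.* Suppose that a base action is compared with $I_r$ or $A_r$. The clock has priority $a/y$, where
$$
y=\frac{\sqrt{u(u+1)}}{g_rN}\le2 .
$$
For $A_r$, arm $s$ has priority $(n+1)a/\sqrt{T_s(T_s+1)}+O(\zeta)$. All other priorities are $O(\zeta)=o(a)$. In particular, a comparison with $I_r$ always pulls the clock.

### D.5 The run of the algorithm

**Step 1: only the clock is pulled in rounds $d<t<N$.** In these rounds, the definition of $N$ gives $\beta_0>1+5\xi$, and so $h>g_0$. If the leader is a base action, then $I_0$ is the challenger, its score is positive, and the clock is pulled.

If the leader is a probe, then $u<N/(2J)$. The score of $\pi^*$ is at least $(1-\xi)\beta_0$. The score of a probe is at most its radius, which is at most $\xi\beta_0+o(1)$. So the algorithm continues with a base action as challenger. Since $y<1/J$, the clock is pulled.

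**Step 2: comparisons with probes never take an arm beyond $\sigma_s$.** Consider a round $N\le t\le N'$ in which the following invariant holds: $T_s\le\sigma_s$ for all main arms, and the offset arm has been pulled once. It holds in round $N$ by Step 1.

The invariant gives $t-Jd\le u\le t$. Thus the leader is a base action and $|y-1|\le1/(10J)$.

We have $\sqrt{T(T+1)}\le n+0.5$ for $T\le n$, and $\sqrt{T(T+1)}\ge n+1.4$ for $T>n$. Also $(n+1)y\in[n+0.9,\,n+1.1]$. So the challenger $A_r$ causes a pull of arm $s$ if $T_s\le n$, and a pull of the clock otherwise.

By (3), $A_r$ can be the challenger only if $\hat\mu_s<b_n$. If arm $s$ is then pulled, we have $T_s\le n<J$ and $\bar X_{s,T_s}<b_n\le b_{T_s}$. Hence $T_s\ne\sigma_s$. The invariant is therefore preserved whenever the challenger is a probe.

If round $N'$ is reached with the invariant in force, then in that round
$$
0<h\le(1+\xi)(1-5\xi)(1+o(1))\le1-3\xi . \tag{4}
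$$

**Step 3: every main arm reaches $\sigma_s$.** While $h\ge1+\omega/2$, the score of $I_{Q+1}$ is positive and exceeds the scores of the base actions. The algorithm thus continues with a probe as challenger. By (4), there is a first round $t^*\le N'$ with $h<1+\omega/2$.

Since $c$ is nondecreasing, $h$ can decrease only when the clock is pulled. From round $N-1$ on, (E1) bounds each decrease by
$$
\frac{\sqrt{c(t)/u}+2\log d}{\ell u}=O(a\log d)=o(\omega).
$$

For $1\le r\le Q$, let $t_r$ be the first round whose pull takes $h$ below $g_r$. Since $h>g_0$ before round $N$ and $g_Q=1+\omega$, we have $N\le t_1<\dots<t_Q<t^*$. In round $t_r$ the clock is pulled and $|h-g_r|\le\omega/4$.

We show by induction on $n$ that $T_s\ge\min\{\sigma_s,n+1\}$ in round $t_r$, where $(s,n)$ is instruction $r$. The induction hypothesis, or the initialization when $n=1$, gives $T_s\ge\min\{\sigma_s,n\}$.

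If the assertion failed, we would have $T_s=n<\sigma_s$, and so $\hat\mu_s<b_n$. The challenger would then be $A_r$, and arm $s$ would be pulled instead of the clock. This is a contradiction. Taking $n=J-1$ shows that $T_s=\sigma_s$ for all main arms in round $t^*$.

**Step 4: the algorithm returns $\pi^\circ$.** When $T_s=\sigma_s$ for all main arms, the estimated advantage of $\pi^\circ$ over $\pi^*$ is at least $\zeta(\sum_s\bar X_{s,\sigma_s}-2)$. The radius of this pair is at most $\zeta\sqrt{c(t)(1+\sum_s1/\sigma_s)}$. By (E4), $\pi^\circ$ is the leader and $\pi^*$ has a negative score.

From round $t^*$ on, every challenger is therefore a probe, and Step 2 shows that only the clock is pulled. By (2), (3) and (4), all probe scores are negative in round $N'$. The algorithm returns $\pi^\circ$ in that round or earlier. ∎

## Appendix E: Proof of Theorem 4.3

We work on the event of Theorem 3.2. The argument adapts the gap-based analysis of NS, with an optimal allocation in place of their per-arm gaps.

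If the algorithm stops with leader $i$, then $\Delta_{*i}\le\hat\Delta_{*i}+\beta_{*i}\le0$. Hence $\pi^i=\pi^*$.

Consider a round $t>d$ with leader $i$, challenger $j$ and pulled arm $p$. Write $x=\pi^i-\pi^j$ and $\beta=\beta_{ij}(t)>0$. The choice of the challenger gives
$$
\Delta_{*i}\le\hat\Delta_{ji}+\beta\le\beta,\qquad
\Delta_{*j}=\Delta_{*i}+\Delta_{ij}\le(\hat\Delta_{ji}+\beta)+(\hat\Delta_{ij}+\beta)=2\beta .
$$

Let $n$ be feasible in the definition of $\rho$. By the triangle inequality, $(\sum_sx_s^2/n_s)^{1/2}\le3\beta$. Hence $|x_p|\le3\beta\sqrt{n_p}$ and, by the Cauchy–Schwarz inequality, $\|x\|_1\le3\beta\sqrt{\|n\|_1}$.

The priority rule implies $|x_s|/T_s\le\sqrt2\,|x_p|/T_p$ for every $s$. Therefore
$$
\beta^2\le\frac{\sqrt2\,R^2c^*(t)\,\|x\|_1|x_p|}{T_p},\qquad\text{so}\qquad T_p\le9\sqrt2\,R^2c^*(t)\sqrt{n_p\|n\|_1}.
$$

Apply this to the most recent pull of each arm, sum over the arms, and use $\sum_s\sqrt{n_s}\le\sqrt{d\|n\|_1}$. Taking the infimum over $n$, we find that every round $t$ in which an arm is pulled satisfies
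$$
t\le d+13R^2c^*(t)\sqrt d\,\rho .
$$
Since $c^*(t)=o(t)$, the algorithm stops, and the inequality holds for $t=\tau$. ∎

## Appendix F: Proof of Theorem 4.4

Theorem 4.2 with $\varepsilon=1/10$ shows that $c(t)\ge d$ for $t\ge d^{10}$.

Let $\pi^s=e_s$ for $s<d$, and let $\pi^d=\sqrt d\,e_d$. Put $\Delta=d^{-6}$ and $\mu=\Delta e_d/\sqrt d$. The allocation with $n_d=2d/\Delta^2$ and $n_s=2/\Delta^2$ for $s<d$ is feasible, so $\rho\le4d^{13}$.

Under the mean vector $\Delta e_1$, returning $\pi^d$ is an error. The laws of the first $d^{10}$ pulls under $\mu$ and $\Delta e_1$ have divergence at most $d^{10}\Delta^2/2=o(1)$. So under $\mu$, with probability at least $1-2\delta-o(1)$, the algorithm returns $\pi^d$ in a round $t\ge d^{10}$.

Let $\Lambda=40\log d$. With probability $1-o(1)$, we also have $|\bar X_{s,k}-\mu_s|\le\sqrt{\Lambda/k}$ for all $s$ and all $k\le d^{15}$. We work on the intersection of these two events, which has probability at least $3/4$. We may assume $\tau\le d^{15}$, since otherwise the conclusion holds.

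Write $p=d/T_d$ and $q_s=1/T_s$. Then $|\hat\Delta_{ds}-\Delta|\le\sqrt{2\Lambda(p+q_s)}$. At termination, this gives $\Delta\ge(\sqrt d-\sqrt{2\Lambda})\sqrt p$, and hence $T_d\ge d^{14}/2$.

Now consider the last round in which arm $d$ is pulled, and let $n\ge d^{14}/3$ be its count in that round. Then $c(t)\ge d$ and $p\le3\Delta^2/d$. The pair being compared is $\{\pi^d,\pi^s\}$ for some $s<d$, and the priority rule gives $q_s\le p\sqrt{2/d}$. It follows that $\hat\Delta_{ds}>0$, so $\pi^d$ is the leader and $\pi^s$ is the challenger.

Suppose that some $u<d$ has $q_u\ge4p/\sqrt d$. Then $q_u\ge2q_s$. Comparing the scores of $\pi^u$ and $\pi^s$ yields
$$
\frac{\sqrt d\,q_u}{4\sqrt{p+q_u}}\le\sqrt{c(t)}\big(\sqrt{p+q_u}-\sqrt{p+q_s}\big)\le\hat\mu_s-\hat\mu_u\le2\sqrt{\Lambda q_u}.
$$
Thus $4d/(\sqrt d+4)\le dq_u/(p+q_u)\le64\Lambda$, which is false for large $d$.

Every arm has therefore been pulled at least $n/(4\sqrt d)$ times, and
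$$
\tau\ge\frac{n\sqrt d}4\ge\frac{d^{29/2}}{12}\ge\frac{d^{3/2}\rho}{48}.\qquad∎
$$
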